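\documentclass[aps,floatfix]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}

\title{A short proof of the all-orders cancellation in the
high-density expansion for Euclidean Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grigera, Martin-Mayor, Parisi, Urbani and Verrocchio found that, at
every order in the inverse density, the imaginary part of the
self-energy of a Laplacian Euclidean random matrix is dominated at small
momentum $p$ and eigenvalue $\lambda$ by $\lambda^{(D-2)/2}p^4$ and
$\lambda^{D/2}p^2$. The larger term $\lambda^{(D-2)/2}p^2$ cancels. We
give a short proof, with control of the remainders. Trading the random
positions for a Bose field gives the second-order self-energy by
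inspection. One linear substitution then removes the larger term from
each diagram separately. We assume a stable bare dispersion relation,
and that the Fourier transform of the spring function and its first two
derivatives decay with an integrable power. The imaginary part is read
as a distribution in $\lambda$. In dimension $D\ge3$ the ratio
$p^2/\lambda$ is arbitrary. For $D\le2$ it is restricted to a range that
includes $p^2=O(\lambda)$.
\end{abstract}

\maketitle

\section{Introduction}

Euclidean random matrices~\cite{MPZ} model vibrations and hopping in
systems with no underlying lattice. Take $N$ independent points $x_i$,
uniform in a $D$-dimensional box of side $L$, and let $N\to\infty$ at
fixed density $\rho=N/L^D$. A spring function $f$ defines the Laplacian
matrix and its averaged resolvent,
\begin{equation}
\M_{ij}=\delta_{ij}\sum_k f(x_i-x_k)-f(x_i-x_j),\qquad
G(p,z)=\lim_{N\to\infty}\overline{\frac1N\sum_{i,j}
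\ee^{\ii p\cdot(x_j-x_i)}\big[(z-\M)^{-1}\big]_{ij}}\,.
\label{G}
\end{equation}
In the high-density expansion one keeps $F=\rho f$ fixed, expands
(\ref{G}) in $1/z$, and collects powers of $1/\rho$. The leading term is
$G_0(p,z)=1/[z-\epsilon(p)]$, with $\epsilon(p)=\hat F(0)-\hat F(p)$.
The corrections define the self-energy as a formal series,
\begin{equation}
G(p,z)=\frac1{z-\epsilon(p)-\Sigma(p,z)},\qquad
\Sigma=\sum_{n\ge1}\rho^{-n}\,\Sigma_n .
\end{equation}

Early work~\cite{MMPV,GMPV} reported a term
${\cal A}\lambda^{(D-2)/2}p^2$ in $\im\Sigma(p,\lambda+\ii0^+)$. Ganter
and Schirmacher~\cite{GS1} showed that it is absent through second
order, and obtained the Rayleigh law $\lambda^{D/2}p^2$ (see
also~\cite{GS2}). Grigera, Martin-Mayor, Parisi, Urbani and
Verrocchio~\cite{GMPUV} reduced $\Sigma_2$ to three integrals, and found
that ${\cal A}=0$ at every order, with
\begin{equation}
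-\im\Sigma(p,\lambda+\ii0^+)={\cal B}\,\lambda^{(D-2)/2}p^4
+{\cal C}\,\lambda^{D/2}p^2/c^2+\ldots,
\label{LAW}
\end{equation}
where $c$ is the bare speed of sound. They obtain $\Sigma_2$ from a case
analysis of repeated particle labels. For higher orders they build a
field theory, which has eighteen two-loop diagrams and ultraviolet
divergences that cancel in the sum, and they argue by induction on the
terms of the Dyson series. Rayleigh damping has since been reproduced in
self-consistent approximations~\cite{VF,SZ}; for the full model,
Ref.~\cite{VF} refers back to Ref.~\cite{GMPUV}.

Here we derive both results from one formula, which expresses $\M$
through the operator $b_x$ that adds a particle at $x$. The cancellation
comes down to the identity $b_xb_y=b_yb_x$. The proof needs no case
analysis of labels, functional integral, divergent diagram or induction.

Several ingredients are borrowed. The Bose description of random points
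is classical~\cite{DOI,LP}, and writing a disorder average as a vacuum
expectation is the augmented-space idea of Mookerjee~\cite{MOO}. Our
states with one and two bosons appear, as products of density
fluctuations, in the work of Szamel~\cite{SZ}. Self-energy series with a
gradient on each side of every propagator are familiar on the
lattice~\cite{KL}. Above all, the idea of using variables in which the
vertices vanish with the momentum of a leg is that of
Ref.~\cite{GMPUV}. We implement it by a substitution that acts only on
long wavelengths, so that nothing diverges, and that fixes the external
plane wave, so that it applies directly to $\Sigma$.

Section~\ref{PHONONS} fixes the assumptions and Sec.~\ref{MAIN} states
the theorem. The Feynman rules and the first two orders are derived in
Sec.~\ref{BOSE}, and all orders are treated in Sec.~\ref{IR}. An
appendix checks the facts on divided differences that we use.

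\section{Phonons and their damping}\label{PHONONS}

For scalar vibrations $\lambda=\omega^2$, and the Brillouin peak at
$\omega\approx c|p|$ has width $-\im\Sigma/\omega$. Thus (\ref{LAW})
gives a width $\propto|p|^{D+1}$, while ${\cal A}\ne0$ would give
$|p|^{D-1}$.

We take $F$ real, integrable and invariant under rotations and
reflections. The calculations of Ref.~\cite{GMPUV} take for granted that
loop integrals converge and that only long waves have low frequency. We
make these two requirements explicit.
\begin{itemize}
\item[(A1)] $\hat F$ is $C^2$. It and its first two derivatives are
$O(\phi)$, where $\phi(k)=(1+|k|)^{-D-\sigma}$ for some $\sigma>0$.
\item[(A2)] $\epsilon(q)\ge c_0\min(q^2,1)$ for some $c_0>0$.
\end{itemize}
Then $\epsilon(q)=c^2q^2+o(q^2)$ with $c>0$. Gaussian and exponential
springs satisfy both conditions; a step function fails (A1). Condition
(A2) holds for every nonzero $F\ge0$, but we do not require positivity.

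The diagrams contain powers of $G_0$, whose imaginary parts are
derivatives of delta functions. We therefore read
$\im\Sigma_n(p,\lambda+\ii0^+)$ as a distribution in $\lambda$. Given a
real smooth \emph{window} $h$ with compact support in $(0,1)$, however
narrow, we probe the scale $\lambda\sim s$ by
\begin{equation}
[X]_s=\int_0^1\dd t\,h(t)\,X(\lambda=st),
\end{equation}
and let $\im z\to0^+$ after the integration. Any pointwise expansion in
powers of $\lambda$, such as the formal one of Ref.~\cite{GMPUV}, must
have the coefficients found in this way.

\section{The main result}\label{MAIN}

Write $\int_q=\int\dd^Dq/(2\pi)^D$ and
$V(k,q)=\hat F(k)-\hat F(q-k)$. We often omit the argument $z$.

\medskip\noindent\textbf{Theorem.} \emph{Assume (A1) and (A2).}

\emph{(i) The first two orders are}
\begin{subequations}\label{LOW}
\begin{align}
\Sigma_1(p)={}&\int_q V(q,p)^2\,G_0(q),\label{S1}\\
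\Sigma_2(p)={}&\int_q V(q,p)^2\,G_0(q)^2\,\Sigma_1(q)\label{SA}\\
&+\int_{q,k}V(p-q,p)G_0(q)V(q-k,q)G_0(k)V(p-q,p-q+k)G_0(p-q+k)V(q-k,p)
\label{SB}\\
&+\int_{q,k}V(p-q,p)G_0(q)V(q-k,2q-p)G_0(k)V(p-k,p).\label{SC}
\end{align}
\end{subequations}

\emph{(ii) For each $n\ge1$ there are constants $B_n,C_n$, with
$B_1,C_1>0$, such that for every window}
\begin{equation}
\big[-\im\Sigma_n(p,\lambda+\ii0^+)\big]_s=
\big[B_n\lambda^{(D-2)/2}p^4+C_n\lambda^{D/2}p^2/c^2\big]_s+o({\cal N}),
\qquad {\cal N}=s^{(D-2)/2}p^4+s^{D/2}p^2,
\label{THM}
\end{equation}
\emph{as $p$, $s$ and
$\Delta=p^2\int_{|q|\le1}\dd^Dq/[s+\epsilon(q)]$ tend to zero.}

\emph{(iii) If $D\ge3$, there is a function $g_{0,n}$ such that, for
every window, for fixed $0<|p|\le1$ and for $s\to0$,}
\begin{equation}
\big[\im\Sigma_n(p,\lambda+\ii0^+)\big]_s
=g_{0,n}(p)\,\big[\lambda^{(D-2)/2}\big]_s+o(s^{(D-2)/2}).
\label{FIXEDP}
\end{equation}
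\emph{Moreover $g_{0,n}(p)=-B_np^4+o(p^4)$ as $p\to0$.}
\medskip

Thus ${\cal A}=0$ at every order, and (\ref{LAW}) holds with the series
${\cal B}=\sum_n\rho^{-n}B_n$ and ${\cal C}=\sum_n\rho^{-n}C_n$, whose
leading terms are positive. For $D\ge3$ the condition $\Delta\to0$ is
automatic. For $D\le2$ it holds whenever $p^2=O(s)$, which covers both
the Brillouin peak and the limit $p\to0$ taken first. The fixed-$p$
formulas of Ref.~\cite{GMPUV} also need $D\ge3$: their second-order
coefficient is proportional to $\Sigma_1(p,z\to0)$, which diverges for
$D\le2$.

The amplitudes $B_1,C_1$ follow from (\ref{S1}), as in
Ref.~\cite{GMPUV}. We have
$[-\im\Sigma_1]_s=(\pi/s)\int_qV(q,p)^2h(\epsilon(q)/s)$ and
\[
V(q,p)=\epsilon(p-q)-\epsilon(q)=c^2(p^2-2p\cdot q)+o(p^2+|p||q|).
\]
The square of the leading term has angular average
$c^4(p^4+4p^2q^2/D)$. With $S_D$ the area of the unit sphere, this gives
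\begin{equation}
B_1=\frac{\pi S_D\,c^{4-D}}{2(2\pi)^D}>0,\qquad C_1=\frac4D\,B_1>0 .
\end{equation}

\section{The operator computation}\label{BOSE}

\subsection{The positions as a Bose field}

Consider a coefficient of the $1/z$ expansion of (\ref{G}). A term
involving $l$ distinct particles besides the $i$th has weight
$(N-1)\cdots(N-l)/L^{Dl}\to\rho^l$. These are the weights of a Poisson
process of density $\rho$. We may therefore single out one particle, at
$x$, let the others form a Poisson process $\eta$, and regard a
displacement as a function $u(x,\eta)$. Term by term in $1/z$,
\begin{equation}
G=\langle\Omega,(z-\M)^{-1}\Omega\rangle,\qquad
(\M u)(x,\eta)=\sum_{y\in\eta}f(x-y)\,[u(x,\eta)-u(y,\eta-y+x)].
\label{PALM}
\end{equation}
Here $\Omega(x,\eta)=\ee^{\ii p\cdot x}$ and
$\langle v,u\rangle=\overline{v(x,\eta)^*u(x,\eta)}$. Under a joint
translation of $x$ and $\eta$ all our functions acquire the same phase
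as $\Omega$, so the scalar product does not depend on $x$.

For a function $X(\eta)$ define
\begin{equation}
(b_yX)(\eta)=X(\eta+y),\qquad
(b_y^\dagger X)(\eta)=\frac1\rho\sum_{y'\in\eta}\delta(y-y')X(\eta-y').
\end{equation}
These operators are adjoint by the Mecke formula
$\overline{\sum_{y\in\eta}\Psi(y,\eta)}
=\rho\int\dd^Dy\,\overline{\Psi(y,\eta+y)}$ (Theorem~4.1 of~\cite{LP}).
The definitions give $[b_x,b_y]=0$,
$[b_x,b_y^\dagger]=\delta(x-y)/\rho$ and $b_y1=1$. Hence
\begin{equation}
b_y=1+\kappa a_y,\qquad\kappa=\rho^{-1/2},
\end{equation}
where $a_y$ is a canonical Bose field whose vacuum is the constant $1$.
Equation~(\ref{PALM}) becomes
\begin{equation}
(\M u)(x)=\int\dd^Dy\,F(x-y)\,b_y^\dagger\,\nabla u(x,y),\qquad
\nabla u(x,y)\equiv b_yu(x)-b_xu(y).
\label{M}
\end{equation}
Since $F$ is even and $\nabla u$ is antisymmetric, translation
invariance also gives
\begin{equation}
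\langle v,\M u\rangle=\frac12\int\dd^Dy\,F(x-y)\,
\overline{\nabla v(x,y)^*\,\nabla u(x,y)} .
\label{FORM}
\end{equation}

\subsection{Feynman rules}

Let $a_k^\dagger=\int\dd^Dy\,\ee^{\ii k\cdot y}a_y^\dagger$. We work in
the Fock space spanned by
$\ee^{\ii q\cdot x}a^\dagger_{k_1}\cdots a^\dagger_{k_l}1$, where
$q=p-\sum_ik_i$ is the momentum of the particle. Its vacuum is $\Omega$.
By (\ref{M}), $\M$ absorbs at most one boson $k$ and then emits at most
one boson $k'$, with a factor $\kappa$ for each. The integral over $y$
gives the amplitude
\begin{equation}
\hat F(k-k')-\hat F(q-k'),
\label{RULE}
\end{equation}
where $q$ is the incoming particle momentum and the momentum of an
absent boson is set to zero. With no bosons this is $\epsilon(q)$.
Emission alone gives $V(k',q)$, and absorption alone gives $V(k,q+k)$.

Write $z-\M=G_0^{-1}-I$, and let $Q$ project onto states with at least
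one boson. Cutting the geometric series for $G$ at each return to
$\Omega$ gives
\begin{equation}
\Sigma=\sum_{r\ge0}\big\langle\Omega,\,I\,(QG_0I)^r\,\Omega\big\rangle .
\label{DYSON}
\end{equation}
This and the operator identities below are identities of power series in
$\kappa$. For nonreal $z$, each coefficient is a finite sum of products
of bounded operators between sectors of fixed boson number.

\subsection{Orders $1/\rho$ and $1/\rho^2$}

At order $\kappa^2$ a boson $p-q$ is emitted and absorbed. Since
$V(p-q,p)=-V(q,p)$, this gives (\ref{S1}). At order $\kappa^4$ there are
three histories. Two bosons are emitted and then absorbed in the
opposite order, which gives (\ref{SA}), or in the same order, which
gives (\ref{SB}). Otherwise a boson $p-q$ is emitted and exchanged for a
boson $p-k$, which is then absorbed. By (\ref{RULE}) the exchange has
amplitude $\hat F(k-q)-\hat F(q+k-p)=V(q-k,2q-p)$, which gives
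(\ref{SC}). This proves (i).

\section{The infrared behaviour at all orders}\label{IR}

From now on $|p|\le1$, and $\lesssim$ hides constants that depend only
on $F$, $n$ and $h$.

\subsection{A change of variables}

The zero modes of $\epsilon(q)$ are the functions $u(x)=X$. Those of
$\M$ are different: $u(x)=b_xX$ gives all particles of a configuration
the same displacement, and indeed $\nabla u=[b_y,b_x]X=0$. This suggests
inserting a factor $b_x$ at long wavelengths.

Let $\chi(q)$ be the indicator of $|q|\le1$, acting on the particle
momentum, and set
\begin{equation}
T=1+\kappa QA,\qquad (Au)(x)=a_x(\chi u)(x).
\end{equation}
The series $T$ is invertible, and $T\Omega=T^\dagger\Omega=\Omega$.
Therefore $G=\langle\Omega,[T^\dagger(z-\M)T]^{-1}\Omega\rangle$, and
\emph{the same} $\Sigma$ is given by (\ref{DYSON}) with the new
interaction
\begin{equation}
I=(T^\dagger\M T-\epsilon)-z\,(T^\dagger T-1).
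\label{NEWI}
\end{equation}
Now $Tu=(1-\chi)u+b_x\chi u-\kappa\langle\Omega,Au\rangle\Omega$. Using
$b_xb_y=b_yb_x$ we obtain the key identity
\begin{equation}
\nabla Tu(x,y)=
\underbrace{\nabla(1-\chi)u(x,y)}_{\text{hard}}
+\underbrace{b_xb_y\,[\chi u(x)-\chi u(y)]}_{\text{soft}}
-\underbrace{\kappa\langle\Omega,Au\rangle\,
(\ee^{\ii p\cdot x}-\ee^{\ii p\cdot y})}_{\text{special}} .
\label{KEY}
\end{equation}
The hard term vanishes for $|q|\le1$, the soft term vanishes at $q=0$,
and the special term vanishes at $p=0$. What remains is power counting.

\subsection{The new diagrams}

Insert (\ref{KEY}) on both sides of (\ref{FORM}), and expand each $b$.
The terms without $\kappa$ add up to $\epsilon$. The others are
normal-ordered vertices with an incoming and an outgoing \emph{end},
each of which is hard, soft or special. Set $x=0$. Apart from constants
and the cutoffs $\chi$ and $1-\chi$, each amplitude has the form
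\begin{equation}
\int\dd^Dy\,F(y)\,\ee^{\ii K\cdot y}
\prod_{\text{ends that are not hard}}(1-\ee^{\pm\ii\ell\cdot y}),
\label{AMP}
\end{equation}
with $K$ a signed sum of momenta at the vertex. The \emph{step} $\ell$
is the momentum of the adjoining particle line for a soft end, and is
$p$ for a special end. In both cases $|\ell|\le1$. Expression
(\ref{AMP}) is a finite difference of $\hat F$ of order at most two. By
(A1), it is a real continuous tensor of size $O(\phi(K))$ contracted
with the steps.

The second part of (\ref{NEWI}) is
$-z\kappa(QA+A^\dagger Q+\kappa A^\dagger QA)$. It gives
\emph{$z$-vertices}, whose amplitude is $-z$ times cutoffs. They
annihilate $\Omega$ from either side, so they are never first or last in
(\ref{DYSON}). The two external ends of a diagram act on $\Omega$, so
they are soft, with step $p$. Also $\langle\Omega,I\Omega\rangle=0$.

By Wick's theorem, $\Sigma_n$ is thus a finite sum of diagrams
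\begin{equation}
\int\dd^Dk_1\cdots\dd^Dk_n\;W(p,k)\;z^m\prod_{j=1}^rG_0(q_j),\qquad
q_j=p-\sum_{i\in E_j}k_i .
\label{DIAG}
\end{equation}
Here $m<r$ counts the $z$-vertices, $z^mW$ is the product of the
amplitudes, $W$ is real, and $E_j\ne\emptyset$ is the set of bosons
present along line $j$.

Each boson receives a decaying factor where it is emitted. A hard
outgoing end emits at most one boson $k_i$, and then $K$ is $\pm k_i$
plus incoming momenta. Any other emitting vertex has a cutoff
$\chi\lesssim\phi$ on its outgoing line, which serves for one boson. If
it emits two, the one created at $y$ is served by $\phi(K)$, and $K$
does not involve the other. Number the bosons in order of emission,
taking the one at $y$ first. The product of these factors is then
\begin{equation}
\lesssim\Phi(k)\equiv\prod_{i=1}^n
\phi\big(k_i+L_i(k_1,\ldots,k_{i-1})\big),
\end{equation}
with $L_i$ linear. The function $\Phi$ is integrable. It changes by a
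bounded factor under bounded shifts, which is why $p$ could be dropped
from it.

\subsection{Power counting}

Fix a small $s>0$. By (A2), a hard or soft end on line $j$ contributes a
factor $\lesssim[s+\epsilon(q_j)]^{1/2}$. So does each end of a
$z$-vertex, if we replace $z$ by $s=\sqrt s\sqrt s$. A special end emits
or absorbs the only boson present, say $k_i$, so its line has
$q_j=p-k_i$. It contributes
\[
|p|\,\chi(q_j)=[s+\epsilon(q_j)]^{1/2}\,\theta(k_i)^{1/2},\qquad
\theta(k)\equiv\frac{p^2\,\chi(p-k)}{s+\epsilon(p-k)} .
\]
Note that $\theta\le p^2/s$ and $\int\theta\,\dd^Dk=\Delta$. Each line
has two ends, each boson meets at most two special ends, and the
external ends give $p^2$. Hence
\begin{equation}
s^m|W|\lesssim p^2\,\Phi(k)\prod_{i=1}^n[1+\theta(k_i)]
\prod_{j=1}^r[s+\epsilon(q_j)] .
\label{WBOUND}
\end{equation}

The imaginary part of the remaining factors in (\ref{DIAG}) is a divided
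difference of $H(t)=t^mh(t)$. With $t_j=\epsilon(q_j)/s$, the Appendix
shows that
\begin{equation}
\Big[-\im z^m\prod_jG_0(q_j)\Big]_s=\pi s^{m-r}H[t_1,\ldots,t_r],\qquad
\big|H[t_1,\ldots,t_r]\big|\lesssim\prod_j\frac1{1+t_j}\,.
\label{DD}
\end{equation}
The divided difference vanishes unless some $t_j<1$. On multiplying
(\ref{WBOUND}) by (\ref{DD}), \emph{all the propagators cancel}. The
integrand is $\lesssim p^2\Phi\prod_i[1+\theta(k_i)]$, and it vanishes
unless some line has $|q_j|\lesssim\sqrt s$.

Split the domain according to the first line $j$ with $t_j<1$. Choose
$i\in E_j$, replace the variable $k_i$ by $w=q_j/\sqrt s$, and call the
other boson momenta $k'$. Then $|w|\lesssim1$, and the Jacobian is
$s^{D/2}$. Since $s^{D/2}p^2[1+\theta(k_i)]\le{\cal N}$, the integrand
in the new variables is
\begin{equation}
\lesssim{\cal N}\,\Phi_0(k')\prod_{l\ne i}[1+\theta(k_l)],
\label{MAJ}
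\end{equation}
where $\Phi_0$ is the restriction of $\Phi$ to $\sum_{l\in E_j}k_l=0$.
By the shift property of $\Phi$, the function $\Phi_0$ is integrable,
and is uniformly comparable to a constant on each unit cube. Summing
over unit cubes gives, for $\Delta\le1$,
\begin{equation}
\int\dd k'\,\Phi_0(k')\Big(\prod_{l\ne i}[1+\theta(k_l)]-1\Big)
\lesssim\Delta .
\label{REM}
\end{equation}
So \emph{every diagram separately contributes $O({\cal N})$} to
$[\im\Sigma_n]_s$. This already proves that ${\cal A}=0$ at all orders.

\subsection{The leading terms}

By (\ref{REM}), the majorant (\ref{MAJ}) divided by ${\cal N}$ is a
fixed integrable function plus a function whose integral tends to zero.
Dominated convergence therefore applies, and it is enough to find the
limit at fixed $w$ and $k'$.

Call \emph{slow} the $\nu$ lines with $E_l=E_j$. They all carry
$\sqrt s\,w$, and we may assume that $j$ is the first of them, since
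otherwise its region is empty. Call the other lines \emph{fast}. Their
momenta tend to nonzero linear forms in $k'$, whose lengths are neither
$0$ nor $1$ for almost every $k'$. Thus all cutoffs and all the tensors
in (\ref{AMP}) converge, and (see the Appendix)
\begin{equation}
H[t_1,\ldots,t_r]\prod_{l\text{ fast}}(-t_l)\longrightarrow
\frac{H^{(\nu-1)}(c^2w^2)}{(\nu-1)!}\,.
\label{DDLIM}
\end{equation}

If a hard end lies on a slow line, the integrand vanishes. If a special
end or an end of a $z$-vertex lies on a fast line, the bound
(\ref{WBOUND}) improves by a factor $O(|p|)$ or $O(\sqrt s)$, and the
integrand is $o({\cal N})$. In the remaining case, the $2\nu$ ends of
the slow lines consist of $2m$ ends of $z$-vertices, $\alpha$ special
ends and $\beta$ soft ends. Here $\alpha\le2$, because these special
ends all belong to the same boson. The total power of $s$ is
$D/2+m-\nu+\beta/2=(D-\alpha)/2$, so the integrand equals
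\begin{equation}
s^{(D-\alpha)/2}\;Y(k')\big[p^{\otimes(2+\alpha)},w^{\otimes\beta}\big]\;
H^{(\nu-1)}(c^2w^2)+o({\cal N}).
\label{LEAD}
\end{equation}
The tensor $Y$ does not depend on $h$. It is $O(\Phi_0)$, since the two
ends of each fast line compensate its propagator.

Now integrate over $w$. If $\alpha=1$, then $\beta$ is odd and the
result is zero. Otherwise put $t=c^2w^2$ and integrate by parts $\nu-1$
times:
\[
\int_0^\infty\dd t\,t^{(D+\beta)/2-1}H^{(\nu-1)}(t)
=\text{const}\int_0^1\dd t\,t^{(D-\alpha)/2}h(t).
\]
Each region therefore contributes $[\lambda^{(D-\alpha)/2}]_s$ times a
homogeneous polynomial in $p$ of degree $2+\alpha$, with $\alpha=0$ or
$2$, up to $o({\cal N})$. Sum over regions and diagrams, and average
over the direction of $p$, on which $\Sigma_n$ does not depend. The
polynomials become multiples of $p^2$ and $p^4$. This proves (ii).

For (iii), keep $p$ fixed. When $D\ge3$, $\theta$ is bounded by its
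value at $s=0$, which is integrable, so (\ref{MAJ}) again gives
dominated convergence. The computation of (\ref{LEAD}) is the same,
except that special ends on fast lines are now kept and included in $Y$,
which depends on $p$. Only $\alpha=2$ contributes at order
$s^{(D-2)/2}$, and this gives (\ref{FIXEDP}). Letting first $s$ and then
$p$ tend to zero in (\ref{THM}) gives $g_{0,n}(p)=-B_np^4+o(p^4)$. The
theorem is proved.

\section{Conclusions}

The high-density expansion is the perturbation theory of one particle
coupled to a Bose field through the amplitude (\ref{RULE}). The terms
$\lambda^{(D-2)/2}p^2$ of its individual diagrams arise because the bare
zero modes $X$ differ from the true ones $b_xX$. Once the substitution
$T$ has corrected this, no diagram contains such a term. Under (A1) and
(A2), the law (\ref{LAW}) of Ref.~\cite{GMPUV} then follows by counting
the ends of the slow lines. Two special ends give
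$\lambda^{(D-2)/2}p^4$, and none gives $\lambda^{D/2}p^2$.

As in Ref.~\cite{GMPUV}, the result holds order by order in $1/\rho$. We
make no claim about the convergence of that series, or about pointwise
boundary values of $\Sigma_n$.

\appendix

\section{Proof of Eqs.~(\ref{DD}) and~(\ref{DDLIM})}

Let $\psi[x_1,\ldots,x_r]$ be the divided difference of a smooth
function, with repeated nodes allowed. For real $\psi$ it equals
$\psi^{(r-1)}(\xi)/(r-1)!$ at some $\xi$ between the extreme nodes.

The divided difference of $1/(z-x)$ is $\prod_j(z-x_j)^{-1}$. For $m<r$,
that of $x^m/(z-x)$ is $z^m\prod_j(z-x_j)^{-1}$, because
$(z^m-x^m)/(z-x)$ is a polynomial in $x$ of degree less than $r-1$. Put
$z=\lambda+\ii\tau$. Then $[-\im x^m/(z-x)]_s$ is $\pi x^m/s$ times the
convolution of $h(\cdot/s)$ with a normalized Lorentzian of width
$\tau$. As $\tau\to0^+$ it tends to $\pi s^{m-1}H(x/s)$ with all
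derivatives, uniformly on bounded sets. Taking divided differences at
$x_j=\epsilon(q_j)$ gives the identity in (\ref{DD}). The limit commutes
with the integral in (\ref{DIAG}), because $\epsilon$ is bounded and
$|W|\lesssim\Phi$.

Next let $J$ be any set of indices with $t_j\ge2$, and put
$H_J(t)=H(t)/\prod_{j\in J}(t-t_j)$. Multiplying a function by $t-t_j$
removes the node $t_j$ from its divided difference. Hence
\begin{equation}
H[t_1,\ldots,t_r]=H_J[\,t_j:j\notin J\,],
\end{equation}
which is zero if no node remains. Since $H$ is supported in $(0,1)$,
each derivative of $H_J$ is $\lesssim\prod_{j\in J}t_j^{-1}$. Taking
$J=\{j:t_j\ge2\}$ gives the bound in (\ref{DD}). Finally, let $J$ be the
set of fast lines. Their $t_j$ tend to infinity, so
$H_J\prod_{j\in J}(-t_j)\to H$ with all derivatives, while the $\nu$
remaining nodes tend to $c^2w^2$. This is (\ref{DDLIM}).

\begin{thebibliography}{99}

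\bibitem{MPZ} M.~M\'ezard, G.~Parisi and A.~Zee, Nucl. Phys. B
\textbf{559}, 689 (1999).

\bibitem{MMPV} V.~Martin-Mayor, M.~M\'ezard, G.~Parisi and
P.~Verrocchio, J. Chem. Phys. \textbf{114}, 8068 (2001).

\bibitem{GMPV} T.~S.~Grigera, V.~Martin-Mayor, G.~Parisi and
P.~Verrocchio, Phys. Rev. Lett. \textbf{87}, 085502 (2001).

\bibitem{GS1} C.~Ganter and W.~Schirmacher, Phil. Mag. \textbf{91}, 1894
(2011); arXiv:1003.2514.

\bibitem{GS2} C.~Ganter and W.~Schirmacher, Phys. Rev. B \textbf{82},
094205 (2010).

\bibitem{GMPUV} T.~S.~Grigera, V.~Martin-Mayor, G.~Parisi, P.~Urbani and
P.~Verrocchio, \emph{On the high-density expansion for Euclidean Random
Matrices}, J. Stat. Mech. (2011) P02015; arXiv:1011.2798.

\bibitem{VF} F.~Vogel and M.~Fuchs, Phys. Rev. Lett. \textbf{130},
236101 (2023); arXiv:2211.10891.

\bibitem{SZ} G.~Szamel, \emph{Self-consistent theory for sound
propagation in a simple model of a disordered, harmonic solid},
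arXiv:2407.13039.

\bibitem{DOI} M.~Doi, J. Phys. A \textbf{9}, 1465 (1976); L.~Peliti,
J. Physique \textbf{46}, 1469 (1985).

\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson
Process} (Cambridge University Press, 2017), Chaps.~4 and~18.

\bibitem{MOO} A.~Mookerjee, J. Phys. C \textbf{6}, 1340 (1973).

\bibitem{KL} J.~Bourgain, J. Stat. Phys. \textbf{172}, 314 (2018);
J.~Kim and M.~Lemm, \emph{On the averaged Green's function of an
elliptic equation with random coefficients}, arXiv:1804.10260.

\end{thebibliography}

\end{document}
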